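# Universal reservoir computing with one bosonic memory mode and SNAP encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Universality theorems for oscillator reservoirs let the number of modes, or the operating point, change with the target. Here we show that one fixed memory mode is enough. Take any stable passive memory whose impulse response does not terminate, such as a lossy oscillator behind a beam splitter. There is a fixed selective number-dependent arbitrary phase (SNAP) encoding, of arbitrarily small mean photon number, for which linear readouts of the heterodyne statistics of one mode uniformly approximate every fading-memory functional. A coherent reference state with the explicit spectrum $\cos n^{1/3}$ is also universal when the beam-splitter amplitude is a transcendental number in $(0,1)$. With finite Fock support, no finite Gaussian memory is universal under linear readout.

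We then determine the measurement cost. Consider Lipschitz targets with exponentially fading memory, single-mode encodings of bounded mean photon number, Gaussian memories of at most $m$ modes, and readouts linear in the outcome frequencies of one measurement. The least number of shots $S$ that achieves worst-case root-mean-square error $\varepsilon$ satisfies

$$\log S=\Theta\!\left(\log^2\frac1\varepsilon+\frac1m\log^3\frac1\varepsilon\right).$$

At fixed $m$, exponential photon-number tails force $\log\log S=\Omega(\log^2(1/\varepsilon))$. These results concern representation and sampling, and they imply no quantum advantage.

## 1 Introduction

Quantum reservoir computing drives a fixed quantum system with a time series and trains only a classical readout [1]. Its standard expressivity benchmark is universality, the uniform approximation of all fading-memory functionals [2]. Most universality theorems concern a family of reservoirs, from which a member is chosen once the target is known. This is the case for echo state networks [3], dissipative qubit reservoirs [4], Gaussian oscillator networks [5], and stochastic reservoirs [6]. Individual universal reservoirs have been constructed mathematically, with an infinite-dimensional tensor state [7] or a discontinuous response [8]. Numerical work has also suggested that the Hilbert space of one nonlinear oscillator is a useful resource [9].

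Recent results bring this question closer to optical hardware. Ehlers et al. proved universality for an atom in front of a mirror in its linear limit, using as many field modes as the required memory depth [10]. Soh obtained universality for a squeezed-light loop, with polynomial post-processing and squeezing that decreases with the error [11]. Other studies show that non-Gaussian operations lift a capacity bottleneck of linear reservoirs [12] and that higher moments multiply the features of different sources [13].

Our starting point is the architecture of Zhang, Wu, Gao, and Wang [14], in which a SNAP gate [15] encodes each input and passive couplings store it. They characterized the functions readable from first and second moments and proved that these functions miss three-time interactions. They named higher-order observations and measurement cost as the next problems. Two questions follow. Can a fixed number of passive modes make every history function readable? If so, how many measurements does this take?

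Here we answer both questions for linear readouts. One passive mode, one encoding, and one measurement suffice, so that only the readout weights depend on the target (Theorems 1 and 2). The encoding must have infinite Fock support (Theorem 3). For Lipschitz fading-memory targets and bounded mean photon number, we determine the optimal tradeoff between modes and shots up to constant factors in the exponent (Theorem 4). To our knowledge, neither universality for a fixed finite passive network nor this tradeoff was previously known.

Several ingredients are borrowed. Our sampling model is that of Hu et al. [16]. Periodic number-dependent phases split coherent states into cat states [17], and the resulting weights are those of phase estimation [18]. We choose amplitudes by random coding [19]. Trading dynamic range for modes appears in oscillator algorithms [20], and bounding expressivity by photon number appears in [13, 21].

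## 2 Readable history functions of a bosonic memory

### 2.1 Encoding, memory, and readout

A history is a sequence $\mathbf u=(u_0,u_1,\ldots)\in\mathcal U=[-1,1]^{\mathbb N_0}$, where $u_k$ has age $k$. A *fading-memory functional* is a real function on $\mathcal U$ that is continuous in the product topology. For quantitative statements we fix $0<\varrho<1$ and use the class

$$\mathcal F_\varrho=\Big\{f:\ |f|\le1,\quad |f(\mathbf u)-f(\mathbf u')|\le\sup_k\varrho^k|u_k-u'_k|\Big\}.$$

An *encoding* is a trace-norm continuous family $\hat\rho(u)$ of single-mode states with mean photon number at most $\nu<\infty$. A SNAP encoding has the form

$$|\psi(u)\rangle=\sum_{n\ge0}c_ne^{i\lambda_nu}|n\rangle .$$

Each input is prepared in a fresh mode $\hat a_{0,t}$. As in [14], a *stable passive memory* with $m$ modes evolves according to

$$\hat{\boldsymbol r}_t=A\hat{\boldsymbol r}_{t-1}+b\,\hat a_{0,t}+E\hat{\boldsymbol v}_t,\qquad AA^\dagger+bb^\dagger+EE^\dagger=I,\qquad \operatorname{spr}(A)<1 .$$

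The modes $\hat{\boldsymbol v}_t$ are fresh vacuum ports that describe optional loss. The impulse response is $v_k=A^kb$. For $m=1$ and $E=0$, the memory is one oscillator coupled to the input by a beam splitter.

Our lower bounds cover the larger class of *Gaussian memories*, which may include squeezing. These consist of a fixed Gaussian channel $\mathcal G$ and a family of $m$-mode states satisfying

$$\hat\sigma(u_0,u_1,\ldots)=\mathcal G\big(\hat\rho(u_0)\otimes\hat\sigma(u_1,u_2,\ldots)\big).$$

A *linear readout* consists of a measurement (POVM) on $\hat\sigma(\mathbf u)$ and a real weight function $w$. A randomly chosen measurement setting counts as part of the POVM. From $S$ independent runs with outcomes $X^{(s)}$, the readout predicts

$$\widehat Y=\frac1S\sum_{s=1}^Sw(X^{(s)}),\qquad\text{with mean}\qquad \bar w(\mathbf u)=\mathbb E_{\mathbf u}w(X).$$

The reservoir is *universal* if such means approximate every $f\in C(\mathcal U)$ uniformly. Its *shot cost* $S(\varepsilon)$ is the least $S$ for which every $f\in\mathcal F_\varrho$ has a readout with

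$$\sup_{\mathbf u}\mathbb E_{\mathbf u}\big(\widehat Y-f(\mathbf u)\big)^2\le\varepsilon^2 .$$

We set $S(\varepsilon)=\infty$ if no such $S$ exists, and write $\ell=\ln(1/\varepsilon)$.

### 2.2 Heterodyne statistics

Let $Q_u$ be the Husimi law of the input, with density $\pi^{-1}\langle\xi|\hat\rho(u)|\xi\rangle$. The next lemma applies the standard fact that heterodyne detection commutes with passive optics.

**Lemma 1. Stationary response.** A stable passive memory has a stationary state $\hat\sigma(\mathbf u)$ that is independent of the initial state and trace-norm continuous in $\mathbf u$. Its heterodyne outcome is distributed as

$$X=\sum_{k\ge0}v_k\xi_k+\Gamma ,\tag{1}$$

where $\xi_k\sim Q_{u_k}$, the vector $\Gamma$ is centered circular Gaussian with covariance $I-\sum_kv_kv_k^\dagger$, and all these variables are independent.

If the inputs are Gaussian states, $\hat\sigma(\mathbf u)$ is determined by $2m^2+3m$ continuous real parameters. The Borsuk–Ulam theorem then gives two histories with the same state, which rules out universality. For non-Gaussian inputs, the law of $X$ is subject to no such restriction.

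## 3 Universality at fixed resources

### 3.1 A ladder of cat states

Fix integers $q\ge2$ and $j_0\ge1$. For $j\ge j_0$, set

$$K_j=q^j,\qquad p_j=q^{-4j^2},\qquad W_j=\{n:\ \tfrac12q^{2j^2}\le n\le8q^{2j^2}\}.$$

Draw amplitudes $\alpha_j$ independently and uniformly from $[q^{j^2},2q^{j^2}]$, and then keep them fixed. The Fock windows $W_j$ are disjoint. Let $\Pi_j$ project onto $W_j$. The *ladder encoding* is

$$|\psi(0)\rangle=c_0|0\rangle+\sum_{j\ge j_0}\sqrt{p_j}\,\Pi_j|\alpha_j\rangle,\qquad
\lambda_n=\begin{cases}n\bmod K_j,&n\in W_j,\\0,&\text{otherwise},\end{cases}\tag{2}$$

where $|\alpha_j\rangle$ is a coherent state and $c_0>0$ normalizes the sum. Its mean photon number is at most $8q^{-2j_0^2}$, which can be made smaller than any prescribed $\nu$.

The gate splits rung $j$ into $K_j$ coherent states, because

$$e^{iu(\hat n\bmod K_j)}|\alpha_j\rangle=\sum_{h=0}^{K_j-1}g_{j,h}(u)|\alpha_{j,h}\rangle,\qquad
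g_{j,h}(u)=\frac1{K_j}\sum_{l=0}^{K_j-1}e^{il(u-2\pi h/K_j)},\tag{3}$$

with $\alpha_{j,h}=\alpha_je^{2\pi ih/K_j}$. The weights $|g_{j,h}(u)|^2$ sum to one and concentrate where $2\pi h/K_j$ is close to $u$. Each rung therefore carries a randomly rounded copy of the input.

Occasionally, the last $L$ inputs occupy $L$ prescribed rungs. The next lemma shows that one complex number then identifies this event and all $L$ rounded values. The main difficulty is to exclude much more probable events that could produce the same outcome.

**Lemma 2. Decoding from one mode.** Use the ladder encoding, and let

$$X=\sum_{k\ge0}b_*\gamma^k\xi_k+\Gamma,\qquad 0<|\gamma|<1,\quad 0<|b_*|\le1 .$$

Here $\xi_k\sim Q_{u_k}$ and $\Gamma$ are independent, and $\Gamma$ is centered circular Gaussian with variance at most one. There is a threshold $L_0$, depending only on $|\gamma|$, $|b_*|$, and $j_0$, with the following property.

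Let $L\ge L_0$ and $J=80L$. With probability at least $1-9q^{-J^2}$ over the amplitudes, there are disjoint disks $B_{\mathbf h}\subset\mathbb C$, indexed by $\mathbf h\in\prod_{k<L}\mathbb Z_{K_{2J+k}}$, and a number $P_*\ge q^{-36LJ^2}$ such that every history satisfies

$$\sum_{\mathbf h}\Big|\frac{\Pr_{\mathbf u}(X\in B_{\mathbf h})}{P_*}-\prod_{k<L}|g_{2J+k,h_k}(u_k)|^2\Big|\le q^{-J^2}.\tag{4}$$

Since $P_*$ does not depend on the history, division by $P_*$ can be absorbed into the linear weights.

**Theorem 1. One-mode universality.** Fix a stable passive memory and $\nu>0$.

(a) If $A^kb=0$ for some $k$, no encoding makes the reservoir universal.

(b) Otherwise, take $q=2$ and $j_0$ with $8\cdot4^{-j_0^2}\le\nu$. For almost every choice of amplitudes, the ladder encoding makes the reservoir universal. Heterodyne detection of one fixed linear combination of the memory modes suffices, with weights that are constant on finitely many disks and zero elsewhere. With this measurement, $\log S(\varepsilon)=O(\ell^3)$ as $\varepsilon\to0$, where the constant may depend on the reservoir and $\varrho$.

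In particular, the theorem applies to a single oscillator with any $0<|A|<1$ and $b\neq0$.

### 3.2 A coherent reference state

Universality does not require the heavy photon-number tail of Eq. (2). It also holds for a coherent state and a bounded deterministic spectrum, with moments as the features.

**Theorem 2. Universality of the moments of one mode.** Consider a one-mode passive memory with $b\ne0$ and transcendental $A\in(0,1)$. Take any coherent reference state $|\alpha\rangle$ with $\alpha>0$, and set

$$\lambda_n=\cos n^{1/3}.$$

Then the real and imaginary parts of the moments $\langle\hat r^{\dagger p}\hat r^{p'}\rangle$, for $p,p'\ge0$, span a dense subspace of $C(\mathcal U)$.

These moments are means of polynomial heterodyne weights. The hypothesis on $A$ excludes only countably many values in $(0,1)$. For example, it holds for $A=\cos\theta$ with any rational $\theta\in(0,\pi/2)$.

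The proof uses the fact that the moment generating function probes inputs of different ages at different Fock levels. A slowly oscillating spectrum then assigns independent frequencies to those ages.

## 4 Mode and shot requirements

### 4.1 Near dependence of memory states

Let $t_N$ be the supremum over $u$ of the probability that the input contains more than $N$ photons. Markov's inequality gives $t_N\le\nu/(N+1)$. Choose a set $G$ of $D$ input values, and identify $g\in G^L$ with the history $(g,0,0,\ldots)$. Define

$$\kappa=\min\Big\{\Big\|\sum_{g\in G^L}y(g)\hat\sigma(g)\Big\|_1:\ y\text{ real},\ \sum_g|y(g)|=1\Big\},\qquad M=\binom{2LN+2m}{2m}.$$

A small value of $\kappa$ means that some sign pattern on $G^L$ is almost invisible to every measurement.

**Lemma 3. Near dependence.** For any encoding, any $m$-mode Gaussian memory, and any $N$ with $t_N\le1/4$:

(i) if $(N+1)^2<D$, then $\kappa\le(4t_N)^{L/2}$;

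(ii) if $2^LM<D^{L/2}$, then $\kappa\le(64t_N)^{L/4}$;

(iii) if $t_N=0$ and $M<D^L$, then $\kappa=0$.

Part (ii) is the main estimate. It shows that the memory states can be well separated in this linear sense only through events in which many inputs have large photon numbers simultaneously.

**Theorem 3. Cost of linear readout.** Consider an $m$-mode Gaussian memory and an encoding with mean photon number at most $\nu$.

(a) There are $c,\varepsilon_0>0$, depending only on $\nu$ and $\varrho$, such that $\log S(\varepsilon)\ge c(\ell^2+\ell^3/m)$ for all $\varepsilon\le\varepsilon_0$.

(b) If $t_N$ decays exponentially in $N$, then $\log\log S(\varepsilon)\ge c'\ell^2/m$ for all sufficiently small $\varepsilon$, where $c'>0$ depends only on $\varrho$.

(c) If $t_N=0$ for some $N$, the reservoir is not universal. Whenever $2^L>M$, there is a function $\{\pm1\}^L\to\{\pm1\}$ that no readout mean approximates with uniform error below one.

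Part (b) covers every SNAP encoding of a coherent state, including that of Theorem 2. Part (c) covers the six-mode, eight-level model of [14], since $\binom{1412}{12}<2^{100}$. Some Boolean function of $100$ inputs is therefore inaccessible to that model at every observation order.

### 4.2 The optimal tradeoff

Let $S_m^*(\varepsilon)$ be the minimum of $S(\varepsilon)$ over all encodings with mean photon number at most $\nu$ and all Gaussian memories with at most $m$ modes.

**Theorem 4. Mode–shot law.** There are $c,C,\varepsilon_0>0$, depending only on $\nu$ and $\varrho$, such that for all $m\ge1$ and $\varepsilon\le\varepsilon_0$,

$$c\Big(\ell^2+\frac{\ell^3}{m}\Big)\le\log S_m^*(\varepsilon)\le C\Big(\ell^2+\frac{\ell^3}{m}\Big).$$

For each $m$, one fixed reservoir attains the upper bound for all $\varepsilon\le\min(\varepsilon_0,e^{-m})$. It consists of a passive ring of $m$ modes, a ladder encoding with $q=2^m$, and heterodyne detection.

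The exponent thus falls as $1/m$ until $m$ is comparable to the memory depth $\ell$, and it saturates beyond that point. Squeezing in the memory, target-dependent measurements, and encodings other than SNAP improve it by at most a constant factor.

## 5 Conclusion and Discussion

The two-time restriction found in [14] comes from the observation order. Once all orders are available, one passive mode with a suitable fixed SNAP encoding makes every fading-memory functional approximately readable. The number of modes then controls the sampling cost, and the photon-number tail of the reference state limits what can be read and at what cost.

The results have several limitations. The ladder relies on rare events of very large amplitude, and our constants are far from practical. The lower bounds concern the hardest target in $\mathcal F_\varrho$, so they leave room for efficient task-specific design. They do not cover nonlinear processing of the outcome frequencies or input-dependent memory dynamics. We have also not bounded the training data needed to learn the weights. Finally, Eq. (1) is a classical stochastic model, so the constructions give no quantum advantage. It remains open whether every reference state with infinite Fock support admits a universal SNAP spectrum.

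## Appendix A. Derivations and proofs

The norm of a signed measure is its total variation.

### A.1 Stationary state and heterodyne law

Here we prove Lemma 1. We use the quantum Lévy continuity theorem [22]: if the characteristic functions of a sequence of $m$-mode states converge pointwise to a function continuous at the origin, then the limit is the characteristic function of a state, and the sequence converges to that state in trace norm.

Let $\phi_u(z)=\operatorname{Tr}[\hat\rho(u)e^{z\hat a^\dagger}e^{-\bar z\hat a}]$. For $\xi\sim Q_u$,

$$\mathbb Ee^{z\bar\xi-\bar z\xi}=e^{-|z|^2}\phi_u(z),\qquad\mathbb E|\xi|^2\le\nu+1 .$$

Hence $|\phi_u(z)-1|\le C|z|$ for $|z|\le1$, uniformly in $u$.

Vacuum ports contribute a factor of one to normally ordered characteristic functions. After $t$ steps, an initial function $\Phi_0$ therefore becomes $\Phi_0((A^\dagger)^tz)\prod_{k<t}\phi_{u_k}(v_k^\dagger z)$. Since $\|A^k\|$ decays exponentially, this converges, uniformly in $\mathbf u$ and locally uniformly in $z$, to the jointly continuous function

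$$\Phi_{\mathbf u}(z)=\prod_{k\ge0}\phi_{u_k}(v_k^\dagger z).\tag{A1}$$

The continuity theorem gives the stationary state and its continuity in $\mathbf u$.

Iterating $AA^\dagger+bb^\dagger\le I$ shows that $\Sigma=I-\sum_kv_kv_k^\dagger\ge0$. The heterodyne outcome has characteristic function

$$e^{-\|z\|^2}\Phi_{\mathbf u}(z)=e^{-z^\dagger\Sigma z}\prod_ke^{-|v_k^\dagger z|^2}\phi_{u_k}(v_k^\dagger z),$$

which is that of Eq. (1). ∎

### A.2 Decoding the ladder

Here we prove Lemma 2. Write $v_k=b_*\gamma^k$ and set

$$R=q^{J^2-J},\qquad R'=q^{J^2},\qquad H=q^{J-1}.$$

Throughout, "large $J$" refers to a threshold that depends only on $|\gamma|$, $|b_*|$, and $j_0$. In particular, it is uniform in $q\ge2$, the amplitudes, and the history.

**Step 1: the input law.** Consider the disk $\Delta_0$ of radius $R$ about the origin and the disks $\Delta_{j,h}$ of radius $R$ about $\alpha_{j,h}$, for $j\ge J$. Points on the same rung are at least $4\alpha_j/K_j\ge4R$ apart. Different rungs are separated from each other and from the origin by at least $q^{J^2}$. The disks are therefore disjoint.

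We claim that $Q_u$ is within $Ce^{-R^2/16}$ of a probability law $Q'_u$ that gives mass $p_j|g_{j,h}(u)|^2$ to each $\Delta_{j,h}$ and all remaining mass to $\Delta_0$. Here $C$ is an absolute constant.

Let $V$ be the isometry into $L^2(\mathbb C)$ defined by $V\psi(\xi)=\pi^{-1/2}\langle\xi|\psi\rangle$, so that $Q_u$ has density $|V\psi(u)|^2$. Let $\psi_{\rm low}(u)$ consist of the vacuum term and the rungs $j<J$. It is supported on Fock levels up to $N_0=8q^{2(J-1)^2}$, and $R^2\ge8N_0$ for large $J$. We use three estimates.

- Under the Husimi law of $|n\rangle$, the variable $|\xi|^2$ has the Gamma distribution with shape $n+1$. Angular integration removes cross terms, so the squared norm of $V\psi_{\rm low}$ outside $\Delta_0$ is at most $2^{N_0+1}e^{-R^2/2}\le e^{-R^2/4}$.
- Poisson tail bounds give $\|(1-\Pi_j)|\alpha_j\rangle\|^2\le2e^{-\alpha_j^2/8}\le2e^{-R^2/8}$ for $j\ge J$.
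- The squared norm of $V|\alpha_{j,h}\rangle$ outside $\Delta_{j,h}$ equals $e^{-R^2}$.

Now apply Eq. (3), together with $\sum_h|g_{j,h}|\le\sqrt{K_j}$ and $\sum_j\sqrt{p_jK_j}\le1$. This shows that $V\psi(u)$ is within $Ce^{-R^2/16}$ in $L^2$ of

$$1_{\Delta_0}V\psi_{\rm low}(u)+\sum_{j\ge J}\sum_h\sqrt{p_j}\,g_{j,h}(u)\,1_{\Delta_{j,h}}V|\alpha_{j,h}\rangle .$$

The summands have disjoint supports. Take the squared modulus, divide the outer pieces by $1-e^{-R^2}$, and rescale the central piece to make the total mass one. The result is $Q'_u$, which proves the claim.

**Step 2: patterns.** Replace $\xi_k$ by a sample from $Q'_{u_k}$ for every $k<H$. For large $J$, this changes the law of $X$ by at most $CHe^{-R^2/16}\le q^{-40LJ^2}$. We work with the modified variables from now on.

A *pattern* is a set $\mathcal P$ of triples $(k,j,h)$ with distinct ages $k<H$, rungs $j\ge J$, and phases $h\in\mathbb Z_{K_j}$. Its position is

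$$x(\mathcal P)=\sum_{(k,j,h)\in\mathcal P}v_k\alpha_{j,h}.$$

The realized pattern consists of the triples for which $\xi_k\in\Delta_{j,h}$. With $Z=\Gamma+\sum_{k\ge H}v_k\xi_k$, it satisfies

$$|X-x(\mathcal P)|\le\frac{R}{1-|\gamma|}+|Z|.$$

The ladder has mean photon number at most $2$, so $\mathbb E|\xi_k|\le2$ for $k\ge H$. Markov's inequality gives

$$\Pr(|Z|>2R)\le e^{-R^2}+\frac{2|\gamma|^H}{1-|\gamma|}\le q^{-40LJ^2}$$

for large $J$. Outside this event, $|X-x(\mathcal P)|\le R'$.

Call a pattern *light* if $\sum_{\mathcal P}j^2\le20LJ^2$. Independence and an exponential moment bound give

$$\Pr(\mathcal P\text{ is not light})\le q^{-40LJ^2}\Big(1+\sum_{j\ge J}p_jq^{2j^2}\Big)^H\le3q^{-40LJ^2}.\tag{A2}$$

A light pattern has $\sum_{\mathcal P}j\le20LJ$. The number of light patterns is therefore at most

$$q^{40LJ}\Big(1+\sum_{j\ge J}K_jq^{-2j}\Big)^H\le q^{40LJ}e^{2Hq^{-J}}\le3q^{40LJ}.\tag{A3}$$

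**Step 3: random amplitudes separate the code.** Define the code patterns and their total weight by

$$\mathcal P_{\mathbf h}=\{(k,2J+k,h_k):k<L\},\qquad P_*=\prod_{k<L}p_{2J+k}\ge q^{-36LJ^2}.$$

Every code pattern is light. Say that $\mathcal P$ *conflicts* with $\mathcal P_{\mathbf h}$ if, for some $k<L$, one of the following holds:

- rung $2J+k$ does not occur in $\mathcal P$;
- it occurs exactly once, in a triple other than $(k,2J+k,h_k)$.

For such a $k$, write $x(\mathcal P)-x(\mathcal P_{\mathbf h})=d\,\alpha_{2J+k}+d'$, where neither $d$ nor $d'$ depends on $\alpha_{2J+k}$. If the rung is absent, then $|d|=|v_k|$. If it occurs at another age, then $|d|\ge(1-|\gamma|)|v_k|$. If it occurs at age $k$ with another phase, then $|d|\ge q^{-3J}|v_k|$. In all cases $|d|\ge4q^{-J^2}$ for large $J$.

The real values of $\alpha_{2J+k}$ for which $|d\,\alpha_{2J+k}+d'|\le2R'$ thus form an interval of length at most $4R'/|d|\le q^{2J^2}$. This amplitude is uniform on an interval of length at least $q^{4J^2}$, so the event has probability at most $q^{-2J^2}$.

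By Eq. (A3), there are at most $9q^{80LJ}=9q^{J^2}$ pairs of light patterns. With probability at least $1-9q^{-J^2}$, therefore,

$$|x(\mathcal P)-x(\mathcal P_{\mathbf h})|>2R'\quad\text{whenever a light }\mathcal P\text{ conflicts with }\mathcal P_{\mathbf h}.\tag{A4}$$

This event does not involve the history. Fix amplitudes for which it holds, and let $B_{\mathbf h}$ be the closed disk of radius $R'$ about $x(\mathcal P_{\mathbf h})$. Distinct code patterns conflict, so these disks are disjoint.

**Step 4: the decoding error.** A pattern that does not conflict with $\mathcal P_{\mathbf h}$ contains every code rung. It either equals $\mathcal P_{\mathbf h}$ or has at least $L+1$ triples. Call a pattern *overfull* if it contains every code rung and has at least $L+1$ triples. A union bound over the choice of $L+1$ distinct ages gives

$$\Pr(\mathcal P\text{ is overfull})\le H^{L+1}P_*\sum_{j\ge J}p_j\le q^{-3J^2}P_* .\tag{A5}$$

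Suppose that $|Z|\le2R$ and that the realized pattern is light and not overfull. By Eq. (A4), $X\in B_{\mathbf h}$ then holds exactly when $\mathcal P=\mathcal P_{\mathbf h}$. Moreover,

$$\Pr(\mathcal P=\mathcal P_{\mathbf h})=P_*\Big(1-\sum_{j\ge J}p_j\Big)^{H-L}\prod_{k<L}|g_{2J+k,h_k}(u_k)|^2,$$

and the middle factor lies between $1-q^{-3J^2}$ and $1$.

The exceptional probabilities and the replacement error sum to at most $5q^{-40LJ^2}+q^{-3J^2}P_*\le6q^{-3J^2}P_*$. Each contributes at most twice to the sum in Eq. (4). That sum is therefore at most $13q^{-3J^2}\le q^{-J^2}$. ∎

### A.3 Readout weights and upper bounds

Here we prove Theorem 1 and the upper bound in Theorem 4.

**Rounding.** Let $d_h$ be the circular distance between $u$ and $2\pi h/K_j$. Summing the geometric series in Eq. (3) gives $|g_{j,h}(u)|^2\sin^2(d_h/2)\le K_j^{-2}$. Since $\sin(d_h/2)\ge d_h/\pi$, we obtain $\sum_h|g_{j,h}(u)|^2d_h^2\le\pi^2/K_j$.

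Let $\tilde u(h)$ be a point of $[-1,1]$ closest to $2\pi h/K_j$ on the circle. Then $|\tilde u(h)-u|\le2d_h$. For $j\ge2J$, it follows that

$$\sum_h|g_{j,h}(u)|^2\,|\tilde u(h)-u|\le2\pi q^{-J}.\tag{A6}$$

**Weights.** Let $q=2^m$. Suppose we observe independent outcomes $X_0,\ldots,X_{m-1}$, where $X_i$ satisfies Eq. (4) for the subsequence $(u_{mk+i})_{k\ge0}$.

If every outcome lies in a code disk, the labels give rounded values for the last $mL$ inputs. Pad these values with zeros to form a history $\tilde{\mathbf u}$. For $f\in\mathcal F_\varrho$, set $w=P_*^{-m}f(\tilde{\mathbf u})$ in this case and $w=0$ otherwise.

The joint measure of the labels, divided by $P_*^m$, differs from the product of the rounding laws by at most $(1+q^{-J^2})^m-1\le2mq^{-J^2}$. Equation (A6) then gives, for every history,

$$|\bar w(\mathbf u)-f(\mathbf u)|\le\varrho^{mL}+\frac{2\pi q^{-J}}{1-\varrho}+2mq^{-J^2},\qquad\mathbb E_{\mathbf u}w^2\le2P_*^{-m}.$$

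The bias is at most a constant, depending on $\varrho$, times $\max(\varrho,1/2)^{mL}$. If $m\le\ell$, it can be made at most $\varepsilon/2$ with $L\ge L_0$ and $L=O(\ell/m)$. Taking $S=\lceil4P_*^{-m}\varepsilon^{-2}\rceil$ then gives mean squared error at most $\varepsilon^2$, and

$$\log S=O(m^2L^3+\ell)=O(\ell^3/m).\tag{A7}$$

**Proof of Theorem 1.** If $A^kb=0$, Eq. (A1) does not depend on $u_k$. The target $f(\mathbf u)=u_k$ cannot be approximated, which proves (a).

Otherwise, the restriction of $A$ to $\mathcal K=\operatorname{span}\{A^kb:k\ge0\}$ is not nilpotent. It has an eigenvalue $\gamma$ with $0<|\gamma|<1$. Choose a unit vector $e\in\mathcal K$ such that $e^\dagger Ax=\gamma e^\dagger x$ for all $x\in\mathcal K$. Then $e^\dagger v_k=b_*\gamma^k$ with $b_*=e^\dagger b$. We have $b_*\ne0$, since otherwise $e$ would be orthogonal to $\mathcal K$.

By Lemma 1, heterodyne detection of $e^\dagger\hat{\boldsymbol r}$ gives an outcome of the form required in Lemma 2. By the Borel–Cantelli lemma, almost every amplitude sequence satisfies Eq. (4) for all sufficiently large $L$. The construction above with $m=1$ gives the stated cost. Multiples of elements of $\mathcal F_\varrho$ include all polynomials in finitely many inputs, which are dense in $C(\mathcal U)$. This proves (b). ∎

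**Upper bound in Theorem 4.** Consider the passive ring

$$\hat r_{t,0}=\frac{\hat r_{t-1,m-1}+\hat a_{0,t}}{\sqrt2},\qquad\hat r_{t,i}=\hat r_{t-1,i-1}\quad(1\le i<m).$$

Its response is $v_{mk+i}=2^{-(k+1)/2}e_i$, where $e_i$ are the coordinate vectors. By Lemma 1, its heterodyne outcomes are independent and have the required form, with $\gamma=b_*=2^{-1/2}$ and $\Gamma=0$.

Choose $j_0$ with $8\cdot4^{-j_0^2}\le\nu$. Then $L_0$ depends only on $\nu$. The failure probabilities in Lemma 2 sum to less than one, so some amplitude sequence works for every $L\ge L_0$. Equation (A7) proves the bound for $m\le\ell$. For $m>\ell$, a ring with $\lfloor\ell\rfloor$ modes gives $\log S=O(\ell^2)$. ∎

### A.4 Completeness of coherent-state moments

Here we prove Theorem 2. After rephasing the memory mode, we may assume $b>0$. Let $\mathcal M$ be the closed complex span of the moments. It suffices to show that $\mathcal M$ contains all continuous complex functions on $\mathcal U$.

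**Generating functions.** The coherent amplitudes $c_n=e^{-\alpha^2/2}\alpha^n/\sqrt{n!}$ give

$$\hat a^p|\psi(u)\rangle=\alpha^p\sum_nc_ne^{i\lambda_{n+p}u}|n\rangle .$$

Thus $|\langle\hat a^{\dagger p}\hat a^{p'}\rangle|\le\alpha^{p+p'}$. Treating $z$ and $-\bar z$ as independent variables $x$ and $y$, Eq. (A1) extends to an entire function. Its Taylor series is majorized, uniformly in $\mathbf u$, by that of $\exp[\alpha b(x+y)/(1-A)]$. Its coefficients are the memory moments divided by $p!\,p'!$. The moments are therefore continuous in $\mathbf u$, and each value of the generating function belongs to $\mathcal M$.

For $s\ge0$, let $N_s$ be a Poisson variable with mean $s$, and define

$$\eta_u(s)=e^{-s}e^{s\hat a/\alpha}|\psi(u)\rangle=\sum_nc_n\,\mathbb E\big[e^{iu\lambda_{n+N_s}}\big]|n\rangle .$$

Rescaling the generating function shows that, for all $x,y\ge0$,

$$\Theta_{x,y}(\mathbf u)=\prod_{k\ge0}\big\langle\eta_{u_k}(xA^k)\,\big|\,\eta_{u_k}(yA^k)\big\rangle\in\mathcal M .$$

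**Estimates on one factor.** Uniformly in $u$,

$$\|\eta_u(s)\|\le1,\qquad\|\eta_u(s)-\eta_u(s')\|\le2|s-s'|,\qquad\big\|\eta_u(s)-e^{iu\cos s^{1/3}}|\alpha\rangle\big\|\le Cs^{-1/6}.\tag{A8}$$

The second bound follows by coupling $N_s$ and $N_{s'}$ so that they differ with probability at most $|s-s'|$. For $s\ge1$, the third follows from

$$\mathbb E\big|(n+N_s)^{1/3}-s^{1/3}\big|\le\frac{n+\sqrt s}{s^{2/3}}$$

and $\sum_nc_n^2n^2<\infty$. For $0<s<1$ it is trivial.

In the Bargmann representation, $e^{s\hat a/\alpha}$ translates a nonzero entire function, so $\eta_u(s)\ne0$. Compactness and the third bound give $\inf_{u,s}\|\eta_u(s)\|>0$. Since $\|\eta_u(0)\|=1$, Eq. (A8) now implies

$$-\log\|\eta_u(s)\|\le C'\min(s,s^{-1/6}).$$

The sum of the right side over any progression $s=xA^k$ is bounded uniformly in $x$. Hence there is a constant $c>0$ such that

$$c\le F_T(\mathbf u):=\Theta_{T^3,T^3}(\mathbf u)\le1\qquad\text{for all }T>0\text{ and all }\mathbf u.$$

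**Asymptotic Fourier functions.** Put $\tau=A^{1/3}$. For $\vartheta\in(\mathbb R/2\pi\mathbb Z)^{\mathbb N_0}$, define

$$\omega_k(\vartheta)=\cos(\vartheta_k+\tau^k)-\cos\vartheta_k .$$

Since $|\omega_k|\le\tau^k$, the function $e^{i\omega(\vartheta)\cdot\mathbf u}$ depends continuously on $\vartheta$ in the uniform norm. We claim that, for each fixed real $t$, as $T\to\infty$,

$$\sup_{\mathbf u}\Big|\Theta_{(T+t)^3,(T+t+1)^3}(\mathbf u)-e^{i\omega(\vartheta)\cdot\mathbf u}F_T(\mathbf u)\Big|\to0,\qquad\text{where }\vartheta_k=(T+t)\tau^k.\tag{A9}$$

Both expressions are products of factors of modulus at most one. It therefore suffices to sum the differences of corresponding factors.

- If $T\tau^k\ge T^{1/4}$, the third bound in Eq. (A8) shows that both factors equal $e^{i\omega_ku_k}+O((T\tau^k)^{-1/2})$. These ages contribute $O(T^{-1/8})$.
- If $T\tau^k<T^{1/4}$, the second bound and $|\omega_k|\le\tau^k$ show that the factors differ by $O(T^2\tau^{3k}+\tau^k)$. These ages contribute $O(T^{-1/4})$.

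This proves Eq. (A9).

**Duality.** Let $\mu$ be a finite complex measure on $\mathcal U$ that annihilates $\mathcal M$. By compactness, choose $T_i\to\infty$ such that $T_i\tau^k$ converges modulo $2\pi$ to some $\vartheta_k^0$ for every $k$, and $F_{T_i}$ converges weak-$*$ in $L^\infty(|\mu|)$. The limit $F$ satisfies $F\ge c$ almost everywhere. Equation (A9) gives

$$\int e^{i\omega(\vartheta)\cdot\mathbf u}F\,d\mu=0\tag{A10}$$

whenever $\vartheta_k=\vartheta_k^0+t\tau^k$ for some real $t$.

Since $\tau$ is transcendental, its powers are linearly independent over $\mathbb Q$. By Kronecker's theorem, this line is dense in the infinite torus. Equation (A10) therefore holds for every $\vartheta$.

Now $\omega_k=-2\sin(\tau^k/2)\sin(\vartheta_k+\tau^k/2)$. These coordinates range independently over intervals that contain zero in their interior. The Fourier transform of each finite-dimensional marginal of $F\mu$ thus vanishes near the origin. It is entire, so it vanishes everywhere.

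It follows that $F\mu=0$, and hence $\mu=0$ because $F\ge c$. The Hahn–Banach and Riesz theorems complete the proof. ∎

### A.5 Rank reduction by photon-number truncation

Here we prove Lemma 3. Let $\Pi$ project onto the Fock levels $0,\ldots,N$, and write

$$\hat\rho(u)=\hat\rho^{\le}(u)+\hat\rho^{>}(u),\qquad\hat\rho^{\le}=\Pi\hat\rho\Pi .$$

Both parts are Hermitian, and $\|\hat\rho^\le\|_1\le1$. The identity $\hat\rho^>=(1-\Pi)\hat\rho+\Pi\hat\rho(1-\Pi)$ and the Cauchy–Schwarz inequality give $\|\hat\rho^>\|_1\le2\sqrt{t_N}$.

Running $L$ steps from $\hat\sigma(0,0,\ldots)$ defines a channel $\mathcal N$ with

$$\hat\sigma(g)=\mathcal N\Big(\bigotimes_{k<L}\hat\rho(g_k)\Big).$$

This channel contracts the trace norm.

**Part (i).** The operators $\hat\rho^\le(u)$ lie in a real space of dimension $(N+1)^2<D$. Some real $y_0$ on $G$ with $\|y_0\|_1=1$ therefore satisfies $\sum_uy_0(u)\hat\rho^\le(u)=0$. Then $\|\sum_uy_0(u)\hat\rho(u)\|_1\le2\sqrt{t_N}$, and $y=y_0^{\otimes L}$ proves the claim.

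**Part (ii).** Expand $\hat\sigma(g)=\sum_I\hat\sigma_I(g)$, where $I\subseteq\{0,\ldots,L-1\}$ is the set of ages at which $\hat\rho^>$ is used. The terms with $|I|>L/2$ have total trace norm at most

$$2^L(2\sqrt{t_N})^{L/2}=(64t_N)^{L/4}.$$

We bound the dimension spanned by the remaining terms. Write $\chi$ for the Weyl characteristic function. Because the dynamics is Gaussian, for any trace-class operators $\hat O_k$,

$$\chi_{\mathcal N(\otimes_k\hat O_k)}(z)=\Xi(z)\prod_{k<L}\chi_{\hat O_k}(T_kz).$$

Here $\Xi$ is a fixed function and the $T_k:\mathbb C^m\to\mathbb C$ are fixed real-linear maps. If $\hat O=\Pi\hat O\Pi$, then $\chi_{\hat O}(\zeta)$ equals $e^{-|\zeta|^2/2}$ times a polynomial of degree at most $2N$ in $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$.

Fix $I$ and the values $(g_k)_{k\in I}$. As the other inputs vary, the characteristic function of $\hat\sigma_I(g)$ is one fixed function times a polynomial of degree at most $2LN$ in $2m$ real variables. Characteristic functions determine operators, so these operators span a space of dimension at most $M$.

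Summing over all $I$ with $|I|\le L/2$ and all values on $I$, the operators $\sum_{|I|\le L/2}\hat\sigma_I(g)$ span a space of dimension at most $2^LD^{L/2}M<D^L$. They are Hermitian, so they satisfy a nontrivial real linear relation. Normalizing its coefficients gives the required $y$.

**Part (iii).** Only $I=\varnothing$ contributes. The $D^L$ states lie in a space of dimension at most $M$, so they are linearly dependent. ∎

### A.6 Lower bounds on the number of shots

Here we prove Theorem 3, whose part (a) is also the lower bound in Theorem 4.

**From near dependence to variance.** For small $\varepsilon$, set

$$D=\lfloor\varepsilon^{-1/3}\rfloor,\qquad L=\Big\lfloor\frac{\ell}{3\ln(1/\varrho)}\Big\rfloor,\qquad\delta=\frac{\varrho^L}{D}\ge\varepsilon^{2/3}\ge2\varepsilon .$$

Let $G$ consist of $D$ equally spaced points, including $\pm1$, and let $y$ attain $\kappa$. Distinct histories in $G^L$ are at least $2\delta$ apart in the metric that defines $\mathcal F_\varrho$. By Lipschitz extension and clipping, some $f\in\mathcal F_\varrho$ satisfies $f(g)=\delta\operatorname{sgn}y(g)$ on $G^L$.

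Suppose that a readout with $S$ shots has mean squared error at most $\varepsilon^2$ for this target. At every $g$, its bias is at most $\varepsilon$ and $\operatorname{Var}_gw\le S\varepsilon^2$. Hence

$$\sum_gy(g)\bar w(g)\ge\frac\delta2,\qquad\mathbb E_gw^2\le\frac{(S+9)\delta^2}{4}.$$

Let $P_g$ be the outcome law, and put $\Lambda=\sum_gy(g)P_g$. Then $\|\Lambda\|\le\kappa$ and $|\Lambda|\le\sum_g|y(g)|P_g$. The Cauchy–Schwarz inequality gives

$$\frac{\delta^2}{4}\le\Big(\int w\,d\Lambda\Big)^2\le\|\Lambda\|\int w^2\,d|\Lambda|\le\frac{\kappa(S+9)\delta^2}{4}.$$

Consequently,

$$S(\varepsilon)\ge\kappa^{-1}-9.\tag{A11}$$

**Part (a).** Below, $c_1,c_2,c_3>0$ depend only on $\varrho$, and $\varepsilon$ is small in terms of $\nu$ and $\varrho$.

First take $N=\lfloor\sqrt D\rfloor-2$. Lemma 3(i) and $t_N\le\nu/(N+1)$ give $\kappa\le e^{-c_1\ell^2}$ for every $m$.

If $m\le\ell$, take instead

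$$N=\Big\lfloor\frac{D^{L/(8m)}}{3L}\Big\rfloor\ge e^{c_2\ell^2/m}.$$

Then $M\le(2LN+1)^{2m}\le D^{L/4}$. Also $2^L\le D^{L/8}$ once $D\ge256$. Lemma 3(ii) applies and yields

$$\kappa\le(64\nu/N)^{L/4}\le N^{-L/8}\le e^{-c_3\ell^3/m}.$$

If $m>\ell$, then $\ell^3/m<\ell^2$, so the first estimate already suffices. Equation (A11) proves (a).

**Part (b).** Use the second choice of $N$. If $t_N$ decays exponentially, Lemma 3(ii) gives $\log(1/\kappa)\ge N$ for all sufficiently small $\varepsilon$, since $L\to\infty$. Equation (A11) and $N\ge e^{c_2\ell^2/m}$ prove (b).

**Part (c).** Take $G=\{\pm1\}$. Lemma 3(iii) gives a real $y$ with $\|y\|_1=1$ and $\sum_gy(g)\hat\sigma(g)=0$. Every readout mean therefore satisfies $\sum_gy(g)\bar w(g)=0$.

Set $f=\operatorname{sgn}y$, with $f=1$ where $y=0$. Then $\sum_gy(g)\,[f(g)-\bar w(g)]=1$, so the error is at least one at some $g$. The multilinear extension of $f$ belongs to $C(\mathcal U)$. Finally, $M$ is polynomial in $L$ at fixed $m$ and $N$, so $2^L>M$ for all large $L$. The reservoir is not universal. ∎
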